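\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newcommand{\R}{\mathbb{R}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\MSD}{\mathrm{MSD}}
\newcommand{\NP}{\mathrm{NP}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\tr}{tr}
\renewcommand{\epsilon}{\varepsilon}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title{The approximation threshold of cardinality-constrained\\ max-sum diversity in $\ell_p$, $1\le p\le 2$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
\emph{Max-sum diversification} asks for $k$ out of $n$ given points whose sum of pairwise distances is largest. For distances of negative type, which include the $\ell_p$-distances with $1\le p\le2$, Cevallos, Eisenbrand and Zenklusen obtained the approximation factor $1-O(\frac{\log k}{k})$ by convex programming, and later $1-O(\frac1k)$ by local search. Their convex relaxation cannot certify a factor above $1-\frac1k$.

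In this paper, we determine how far these factors can be improved for a cardinality constraint and $\ell_p$-distances in unbounded dimension, $1\le p\le 2$. For every $\epsilon>0$, it is $\NP$-hard to achieve the factor $1-\frac{1-\epsilon}{pk}$. This bound is tight: a deterministic polynomial-time algorithm achieves $1-\frac1{pk}-O(k^{-3/2})$. For Euclidean distances the threshold is thus $1-\frac1{2k}$, which is half the loss that the convex relaxation suggests. The algorithm combines a semidefinite relaxation with a rounding procedure whose loss is bounded by eigenvalues. For every fixed $p>2$, in contrast, even the factor $1-k^{-\delta}$ is $\NP$-hard to achieve, for all $\delta>0$.
\end{abstract}

\section{Introduction}

Selecting a few mutually dissimilar items from a large collection is a basic task in information retrieval and facility location. The items are commonly encoded as vectors of high dimension, and a selection is scored by the sum of its pairwise distances. Given a ground set $X=\{1,\dots,n\}$, a distance $d$ with matrix $D$, and an integer $2\le k\le n$, this leads to the \emph{max-sum diversification} problem $\MSD_k$:
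\begin{equation}\label{eq:msd}
\begin{array}{ll}
\text{maximize} & x^TDx\\[2pt]
\text{subject to} & \sum_{i=1}^n x_i=k,\quad x\in\{0,1\}^n.
\end{array}
\end{equation}
We write $f(S)=\sum_{i,j\in S}d(i,j)$ for the value of a set $S$, and $\OPT$ for the optimum. In \emph{$\MSD_k$ in $\ell_p$}, the elements are rational points and $d$ is their $\ell_p$-distance. The exponent $p$ is a fixed rational number, while $k$ and the dimension are part of the input.

\bigskip\noindent
Let us summarize what is known. For general metrics there is a $\frac12$-approximation~\cite{HRT}, which is optimal in polynomial time if planted cliques are hard to find~\cite{BLY}, and there is a quasi-polynomial approximation scheme~\cite{ACLM}. Metrics of bounded doubling dimension admit a PTAS~\cite{CEM}.

Our starting point is the work of Cevallos, Eisenbrand and Zenklusen~\cite{CEZ}. They observed that the continuous relaxation of~\eqref{eq:msd} is a convex program when $d$ is of \emph{negative type}, and rounded it to obtain the factor $1-O(\frac{\log k}k)$, even under a matroid constraint of rank~$k$. In~\cite{CEZ2} they showed that local optima achieve $1-\frac4k$, and that local search converges quickly to this factor. To our knowledge this is the best published guarantee, also for Euclidean distances and a cardinality constraint.

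Two limitations are established in~\cite{CEZ}. The problem is $\NP$-hard for distances of negative type, by a reduction whose relative gap is of order $1/(nk^2)$. Moreover, on equilateral point sets, which exist in every $\ell_p$, the ratio of $\OPT$ to the value of the relaxation tends to $1-\frac1k$.

\subsubsection*{Contributions of this paper}

Must every efficient algorithm lose a fraction of order $\frac1k$? And if so, does the integrality gap of~\cite{CEZ} give the right constant? For $\ell_p$ with $1<p\le2$ the answers are yes and no, respectively. Our main result consists of a lower bound and an algorithm that matches it.

\begin{theorem}\label{thm:hard}
Let $1\le p\le2$ and $0<\epsilon<1$. It is $\NP$-hard to approximate $\MSD_k$ in $\ell_p$ within the factor $1-\frac{1-\epsilon}{pk}$, even if all coordinates are $\pm1$.
\end{theorem}

\begin{theorem}\label{thm:alg}
Let $1\le p\le 2$. If $d^p$ is of negative type, and in particular in $\ell_p$, then $\MSD_k$ can be approximated in deterministic polynomial time within the factor $1-\frac1{pk}-c\,k^{-3/2}$, where $c$ is an absolute constant.
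\end{theorem}

\noindent
The proofs proceed in three steps.
\begin{enumerate}[a)]
\item For $\pm1$ vectors with normalized inner product $t$, the $\ell_p$-distance is proportional to $(1-t)^{1/p}\approx1-t/p$. We show that it is hard to decide whether some $k$ of the given vectors nearly sum to zero, or whether no choice is noticeably better than $k$ orthogonal vectors. The two cases differ by a fraction of about $\frac1{pk}$ (Section~\ref{sec:hard}).
\item We give a rounding procedure whose loss is bounded by a concave function of the eigenvalues of a second-moment matrix of the fractional point (Section~\ref{sec:round}).
\item We use the fact that $d^p$, and not just $d$, is of negative type to strengthen the relaxation. The new relaxation already accounts for the rounding loss from b), except for a fraction $\frac1{pk}$ of the objective and lower-order terms (Section~\ref{sec:relax}).
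\end{enumerate}

\noindent
Although the threshold improves as $p$ grows from $1$ to $2$, the trend stops there. For each fixed $p>2$ and $\delta>0$, we show that the factor $1-k^{-\delta}$ is $\NP$-hard to achieve (Theorem~\ref{thm:large}).

Our lower bounds apply to matroid constraints, since these include cardinality constraints. The algorithm is for a cardinality constraint only, and we do not determine the optimal constant for general matroids.

\section{Preliminaries}

This section collects the known results that we use. Norms without a subscript are Euclidean, and $P=\{x\in[0,1]^n:\sum_ix_i=k\}$.

\subsubsection*{Norms and embeddings}

A distance is a symmetric nonnegative function $d$ with $d(i,i)=0$. It is of \emph{negative type} if $z^TDz\le0$ whenever $\sum_iz_i=0$. We need three results of Schoenberg~\cite{Sch}; see also~\cite{DL}.
\begin{enumerate}[i)]
\setlength\itemsep{0em}
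\item A distance $d$ is of negative type exactly if $d(i,j)=\frac12\norm{u_i-u_j}^2$ for some vectors $u_1,\dots,u_n$.
\item If $d$ is of negative type, then so is $d^\alpha$ for $0<\alpha\le1$.
\item If $d$ is an $\ell_p$-distance with $1\le p\le2$, then $d^p$ is of negative type.
\end{enumerate}

\subsubsection*{Matrices and convex programming}

We write $\langle A,B\rangle=\sum_{i,j}A_{ij}B_{ij}$, and $A\preceq B$ if $B-A$ is positive semidefinite. By the Schur product theorem, entrywise products of positive semidefinite matrices are positive semidefinite. Consequently, the relation $0\preceq A\preceq B$ is preserved by entrywise positive integer powers.

Rational convex quadratic programs can be solved exactly in polynomial time~\cite{KTK}. Convex programs over a well-bounded body with a separation oracle can be solved up to an exponentially small error~\cite{GLS}. We present the algorithm with exact real arithmetic and return to precision in Remark~\ref{rem:prec}.

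\subsubsection*{Label cover}

A \emph{label cover} instance consists of a simple biregular bipartite graph with sides $U$ and $W$, and a map $\pi_{uw}:\Sigma\to\Sigma'$ for each edge. Labels $\alpha_u\in\Sigma$ and $\alpha_w\in\Sigma'$ satisfy the edge $uw$ if $\pi_{uw}(\alpha_u)=\alpha_w$.

\begin{theorem}[\cite{ALMSS,Raz}; see \cite{Feige} for regularity]\label{thm:lc}
For every $\eta>0$ there are finite sets $\Sigma,\Sigma'$ for which it is $\NP$-hard to distinguish instances where all edges can be satisfied from instances where at most an $\eta$-fraction can be satisfied.
\end{theorem}

\section{A lower bound from label cover}\label{sec:hard}

We first bring label cover into a symmetric form. Replacing each vertex of $U$ by $\lceil1/\eta\rceil$ twins does not change the optimal fraction. We may therefore assume that the degree $r_W$ on $W$ is at least $1/\eta$. Let $r_U$ be the degree on $U$.

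Form a bipartite multigraph $(V,E)$ on two copies $U^+,U^-$ of $U$. For each $w\in W$ and each ordered pair $(u,u')$ of neighbors of $w$, possibly equal, add an edge $e$ between $u^+$ and $u'^-$, with maps $\pi_{e,u^+}=\pi_{uw}$ and $\pi_{e,u'^-}=\pi_{u'w}$. A labeling $V\to\Sigma$ \emph{satisfies} $e$ if the labels of its ends have the same image. This multigraph is regular of degree $\Delta=r_Ur_W$, and two vertices are joined by at most $r_U\le\eta\Delta$ edges.

In a yes-instance, all of $E$ can be satisfied. In a no-instance, at most an $\eta$-fraction can. Indeed, given a labeling of $V$, label $U$ as $U^+$, and give each $w$ the image of the label of a random neighbor in $U^-$. The expected fraction of satisfied original edges equals the fraction satisfied in~$E$.

We now encode labels by rows of a Hadamard matrix, so that consistent labels cancel. Encodings of this kind have been used for lattice problems~\cite{ABSS} and for volume maximization~\cite{CM}.

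\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Fix an integer $b>5/\epsilon$, and let $\beta=1/b$, $\eta=\beta^7$ and $k=|V|$. By K\H{o}nig's theorem, $E$ splits into $\Delta$ perfect matchings. Let $e_j(v)$ be the edge at $v$ in the $j$-th matching. Take a Sylvester--Hadamard matrix of polynomial order $T$, large enough to assign distinct rows $\rho(e,\gamma)$ and $\rho(v)$ to all $(e,\gamma)\in E\times\Sigma'$ and all $v\in V$. Let $\sigma(v)=\pm1$ for $v\in U^\pm$.

For each $(v,\alpha)\in V\times\Sigma$ we create a point in $\{\pm1\}^{b\Delta T}$. It consists of $b-1$ copies of the block
\[
\sigma(v)\,\rho\bigl(e_j(v),\pi_{e_j(v),v}(\alpha)\bigr)
\]
for each $j=1,\dots,\Delta$, followed by $\Delta$ copies of $\rho(v)$. If several labels of $v$ give the same point, we keep one of them. Let $\xi_{v,\alpha}$ be this point scaled to Euclidean length one. Up to a common factor, which we ignore, the $\ell_p$-distance of two points is $(1-\xi^T\xi')^{1/p}$.

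Consider a set $S$ of $k$ points. Let $m_v$ be the number of its points of the form $(v,\alpha)$, and let $n_{e,v,\gamma}$ be the number of these with $\pi_{e,v}(\alpha)=\gamma$. Since distinct rows are orthogonal,
\begin{equation}\label{eq:sum}
\Bigl\lVert\sum_{\xi\in S}\xi\Bigr\rVert^2=\frac{1-\beta}{\Delta}\sum_{e=vv'\in E}\ \sum_{\gamma\in\Sigma'}(n_{e,v,\gamma}-n_{e,v',\gamma})^2+\beta\sum_{v\in V}m_v^2 .
\end{equation}

In a yes-instance, let $S$ correspond to a labeling that satisfies all edges. The inner product of two distinct points of $S$ is $-\frac{1-\beta}\Delta$ times the number of edges between their vertices. These inner products lie in $[-\eta,0]$, and their sum over ordered pairs is $-(1-\beta)k$. For $0\le s\le\eta$ we have $(1+s)^{1/p}\ge1+\frac1p\ln(1+s)\ge1+\frac{(1-\eta)s}p$. Hence
\begin{equation}\label{eq:yes}
\OPT\ge k(k-1)+(1-2\beta)\frac kp .
\end{equation}

In a no-instance, we claim that~\eqref{eq:sum} is at least $(1-3\beta)k$ for every $S$. This is clear if $\sum_vm_v^2>k/\beta$, so assume otherwise. Call $e=vv'$ \emph{shared} if $n_{e,v,\gamma}$ and $n_{e,v',\gamma}$ are both positive for some $\gamma$, and call $v$ \emph{heavy} if $m_v>\beta^{-2}$. There are at most $\beta^3k$ heavy vertices, and they touch at most a $2\beta^3$-fraction of the edges. Give each vertex with $m_v>0$ a random one of its labels in $S$, independently. A shared edge without a heavy end is then satisfied with probability at least $\beta^4$, so such edges make up a fraction of at most $\eta/\beta^4=\beta^3$.

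The shared edges therefore have at most $3\beta^3k\Delta$ ends in total. By the Cauchy--Schwarz inequality,
\[
\sum_{e=vv'\text{ shared}}(m_v+m_{v'})\le\sqrt{3\beta^3k\Delta}\cdot\sqrt{\Delta k/\beta}\le2\beta k\Delta .
\]
The same sum over all edges equals $k\Delta$. An edge that is not shared contributes at least $m_v+m_{v'}$ to the double sum in~\eqref{eq:sum}. Thus~\eqref{eq:sum} is at least $(1-\beta)(1-2\beta)k$, and the claim follows. Using $(1-t)^{1/p}\le1-t/p$, we obtain
\begin{equation}\label{eq:no}
f(S)\le k(k-1)+\frac1p\Bigl(k-\Bigl\lVert\sum_{\xi\in S}\xi\Bigr\rVert^2\Bigr)\le k(k-1)+3\beta\,\frac kp .
\end{equation}

The right-hand side of~\eqref{eq:yes} is at most $k^2$. On a yes-instance, an algorithm with factor $1-\frac{1-\epsilon}{pk}$ thus returns a value of at least $k(k-1)+(\epsilon-2\beta)k/p$. This exceeds~\eqref{eq:no} because $\epsilon>5\beta$, so the algorithm distinguishes the two cases of Theorem~\ref{thm:lc}.
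\end{proof}

\section{A rounding procedure with a spectral guarantee}\label{sec:round}

We turn to the tightness of this bound. Let $a_1,\dots,a_n$ be unit vectors. For $x\in P$, let $\lambda_1,\lambda_2,\dots$ be the eigenvalues of $\Lambda(x)=\sum_ix_ia_ia_i^T$, and define
\[
\Psi(x)=\sum_j\int_0^1\min\{\lambda_j,t\}\,dt=\sum_j\Bigl(r_j-\frac{r_j^2}2\Bigr),\qquad\text{where } r_j=\min\{\lambda_j,1\}.
\]
Note that $\Psi(x)\le\tr\Lambda(x)=k$. The goal of this section is the following statement.

\begin{theorem}\label{thm:round}
Let $F(x)$ be the sum of $\norm{\sum_ix_ia_i}^2$ and an affine function. Given $x\in P$, one can compute in deterministic polynomial time an integral $\bar x\in P$ with
\[
F(\bar x)\le F(x)+\Psi(x)+O(\log k).
\]
\end{theorem}

We round one binary digit at a time, following Lov\'asz, Spencer and Vesztergombi~\cite{LSV}. Each digit requires a choice of signs. As in Larsen's algorithm for $\ell_2$-discrepancy~\cite{Larsen}, we find the signs by a walk that avoids large eigenvalues. Since we cannot afford to lose a constant factor, we need a sharper analysis.

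\begin{lemma}\label{lem:sign}
Let $G$ be the Gram matrix of an even number $N\ge2$ of unit vectors, with eigenvalues $g_1\ge\dots\ge g_N$. One can efficiently find $s\in\{\pm1\}^N$ with $\sum_is_i=0$ and
\[
s^TGs\le\sum_{j=1}^N\min\{g_j,1\}+3+\ln N .
\]
\end{lemma}

\begin{proof}
We maintain $y\in[-1,1]^N$ with $\sum_iy_i=0$, starting from $y=0$. Call $i$ \emph{free} if $|y_i|<1$. As $N$ is even, there is never exactly one free coordinate.

Suppose that $m\ge2$ coordinates are free. The vectors that are supported on them and sum to zero form a space of dimension $m-1$. Let $\delta$ be a unit vector in this space that minimizes $\mu=\delta^TG\delta$. The Courant--Fischer theorem gives $\mu\le g_{m-1}$. Also $\mu\le\frac m{m-1}$, because the quadratic form has trace at most $m$ on this space. Hence
\[
\mu\le b_m:=\min\{g_{m-1},1\}+\frac1{m-1}.
\]
With $b_1:=2$, the sequence $(b_m)$ is nonincreasing. The function $y^TGy-\mu\norm y^2$ is affine along $\delta$. We move along $\delta$ or $-\delta$, whichever does not increase it, until another coordinate reaches $\pm1$.

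Let $y^t,m_t,\mu_t$ be the values at the start of step $t$. Put $\mu_0=0$, and $m_t=0$ after the last step. The spaces shrink, so $\mu_t$ is nondecreasing. The potential
\[
\Phi_t=(y^t)^TGy^t+\mu_{t-1}(N-\norm{y^t}^2)
\]
starts at $0$ and ends at $s^TGs$, where $s$ is the final vector. By the choice of direction,
\[
\Phi_{t+1}-\Phi_t\le(\mu_t-\mu_{t-1})(N-\norm{y^t}^2)\le(\mu_t-\mu_{t-1})\,m_t .
\]
Summation by parts yields
\[
s^TGs\le\sum_t\mu_t(m_t-m_{t+1})\le\sum_{m=1}^Nb_m\le\sum_j\min\{g_j,1\}+3+\ln N.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:round}]
Both $F$ and $\Psi$ are Lipschitz on $P$. At an additive cost of $1$, we may therefore assume that all $x_i$ are multiples of $2^{-L}$, with $L$ polynomial in the input size.

For $\theta>0$ let $T_\theta(x)=\sum_j\min\{\lambda_j,\theta\}$. This is the minimum of $\tr(\Lambda(x)(I-\Pi))+\theta\tr\Pi$ over all orthogonal projections $\Pi$. It is thus concave in $x$, and monotone in $\Lambda(x)$ with respect to $\preceq$. Define
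\[
F_l(x)=F(x)+\sum_{j=1}^l2^{-j}\,T_{2^{-j}}(x).
\]

We process $l=L,\dots,1$. Suppose that the coordinates of the current point $x$ are multiples of $\theta=2^{-l}$, and let $J$ be the set of indices for which $x_i/\theta$ is odd. Since $\sum_ix_i/\theta=k/\theta$ is even, $|J|$ is even and at most $k/\theta$. Apply Lemma~\ref{lem:sign} to $(a_i)_{i\in J}$ and extend $s$ by zeros; if $J$ is empty, let $s=0$. Both points $x\pm\theta s$ lie in $P$, and their coordinates are multiples of $2\theta$.

The Gram matrix of $(a_i)_{i\in J}$ has the same nonzero eigenvalues as $\sum_{i\in J}a_ia_i^T\preceq\Lambda(x)/\theta$. Therefore
\[
\frac{F(x+\theta s)+F(x-\theta s)}2=F(x)+\theta^2\Bigl\lVert\sum_is_ia_i\Bigr\rVert^2\le F(x)+\theta\,T_\theta(x)+\theta^2\Bigl(3+\ln\frac k\theta\Bigr).
\]
The remaining terms of $F_{l-1}$ are concave. Hence one of the two points, say $x'$, satisfies $F_{l-1}(x')\le F_l(x)+\theta^2(3+\ln\frac k\theta)$, and we continue with it.

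The final point $\bar x$ is integral, and the error terms add up to $O(\log k)$. For the initial point $x$ we get $F(\bar x)\le F_L(x)+O(\log k)$. Finally, $\theta\min\{\lambda,\theta\}\le\int_\theta^{2\theta}\min\{\lambda,t\}\,dt$ implies $F_L(x)\le F(x)+\Psi(x)$.
\end{proof}

\section{A relaxation that attains the threshold}\label{sec:relax}

In this section we prove Theorem~\ref{thm:alg}. Let $d^p$ be of negative type, with matrix $D_p$. By~ii), $d$ is of negative type as well. All implied constants are absolute. We may assume that $k$ exceeds a suitable constant, since otherwise the theorem holds by the choice of $c$.

\subsection*{Reduction to unit vectors}

As in~\cite{CEZ}, we compute a maximizer $x^*$ of $x^TDx$ over $P$ by convex programming. Write $d(i,j)=\frac12\norm{u_i-u_j}^2$, translate the vectors so that $\sum_ix_i^*u_i=0$, and let $q_i=\norm{u_i}^2$. For $x\in P$,
\begin{equation}\label{eq:obj}
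x^TDx=k\sum_iq_ix_i-\Bigl\lVert\sum_ix_iu_i\Bigr\rVert^2 .
\end{equation}
If $x^*$ is integral, we are done. Otherwise let $q$ be the value of $q_i$ at some fractional coordinate. The right-hand side of~\eqref{eq:obj} has gradient $(kq_i)_i$ at $x^*$. By optimality, $x_i^*=1$ if $q_i>q$, and $x_i^*=0$ if $q_i<q$. If $q=0$, then $u_i=0$ at all fractional coordinates, and any feasible rounding of them is optimal. We can thus scale the distances so that $q=1$. Then ${x^*}^TDx^*\ge k^2$.

From now on $z$ stands for $x-x^*$. The function
\[
\tau(x)=\sum_i(1-q_i)z_i=\sum_i|q_i-1|\,|z_i|
\]
is affine and nonnegative on $P$. By~\eqref{eq:obj}, our task is to minimize
\[
C_1(x):={x^*}^TDx^*-x^TDx=k\tau(x)+\Bigl\lVert\sum_iz_iu_i\Bigr\rVert^2
\]
over the integral points of $P$. Let $a_i=u_i/\norm{u_i}$, or any unit vector if $u_i=0$, and put
\[
C_2(x):=k\tau(x)+\Bigl\lVert\sum_iz_ia_i\Bigr\rVert^2 .
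\]
Since $\norm{u_i-a_i}=|\sqrt{q_i}-1|\le|q_i-1|$, the norms in $C_1$ and $C_2$ differ by at most $\tau(x)$. If one of the two costs is $O(k)$, then $\tau(x)=O(1)$ and both norms are $O(\sqrt k)$. Hence
\begin{equation}\label{eq:c12}
|C_1(x)-C_2(x)|=O(\sqrt k)\qquad\text{whenever }\min\{C_1(x),C_2(x)\}=O(k).
\end{equation}

Let $\chi$ be an optimal integral solution. Theorem~\ref{thm:round}, applied to $C_2$ and $x^*$, gives an integral point with $C_2\le k+O(\log k)$. By~\eqref{eq:c12}, for large $k$,
\begin{equation}\label{eq:crude}
C_1(\chi)\le2k\qquad\text{and thus}\qquad\OPT\ge k^2-2k .
\end{equation}
In particular $\tau(\chi)\le2$. So $\chi$, like $x^*$, belongs to
\[
P'=\{x\in P: x_i=1\text{ whenever }q_i>3\}.
\]

\subsection*{The semidefinite program}

We split the quadratic part of the cost into two convex parts, one of which has a matrix with nonnegative entries. For $t\in[-1,1]$ let
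\[
h(t)=t+\frac{(1-t)^p-1}p=\sum_{m\ge2}c_mt^m,\qquad c_m=\frac{p-1}{m!}\prod_{j=2}^{m-1}(j-p).
\]
In the Euclidean case, $h(t)=t^2/2$. For $1\le p\le2$ the coefficients $c_m$ are nonnegative, and their sum is $h(1)=1-\frac1p\le\frac12$. Together with Bernoulli's inequality and $(1-t)^p\ge0$, this gives
\begin{equation}\label{eq:h}
0\le h(t)\le\frac{t^2}2\qquad\text{and}\qquad h(t)\ge t-\frac1p .
\end{equation}
The matrix $H_{ij}=h(a_i^Ta_j)$ is positive semidefinite by the Schur product theorem, and $z^TD_pz\le0$ by assumption. We can therefore define
\[
\nu(x)=\Bigl(-\frac1p\,z^TD_pz+z^THz\Bigr)^{1/2},\qquad C_3(x)=k\tau(x)+\nu(x)^2 .
\]
The proof of the next estimate is deferred to the end of the argument.

\begin{lemma}\label{lem:split}
For all $x\in P'$ we have $\bigl|\nu(x)-\norm{\sum_iz_iu_i}\bigr|=O(\tau(x))$.
\end{lemma}

\noindent
Exactly as for~\eqref{eq:c12}, it follows that for $x\in P'$,
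\begin{equation}\label{eq:c123}
\text{if one of $C_1(x),C_2(x),C_3(x)$ is $O(k)$, then all three agree up to $O(\sqrt k)$.}
\end{equation}

We now introduce variables $Y_{ij}$ for the products $x_ix_j$, with the usual constraints~\cite{LS}:
\begin{equation}\label{eq:sdp}
\begin{array}{ll}
\text{minimize}& C_3(x)+\langle H,\,Y-xx^T\rangle\\[2pt]
\text{subject to}& x\in P',\quad Y\succeq xx^T,\\[2pt]
& Y_{ii}=x_i,\quad Y_{ij}\ge0\quad\text{for }i,j\in X.
\end{array}
\end{equation}
This is a convex program. The expression $z^THz-x^THx$ is affine in $x$, the function $-z^TD_pz$ is convex on $P$, and $Y\succeq xx^T$ is a linear matrix inequality by Schur complements.

The second term of the objective pays for most of the rounding loss. The argument is related to the Welch bound~\cite{Welch}, applied after truncating the spectrum.

\begin{lemma}\label{lem:cov}
Every feasible solution of~\eqref{eq:sdp} satisfies $\langle H,Y-xx^T\rangle\ge\Psi(x)-k/p$.
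\end{lemma}

\begin{proof}
Let $\Lambda=\Lambda(x)$. Let $A$ have the same eigenvectors as $\Lambda$, with eigenvalues $1/\max\{\lambda_j,1\}$. Then $0\preceq A\preceq I$, and $A\Lambda$ has eigenvalues $r_j=\min\{\lambda_j,1\}$. The matrix $R_{ij}=a_i^TAa_j$ has entries in $[-1,1]$ and satisfies $0\preceq R\preceq(a_i^Ta_j)_{ij}$. As $c_m\ge0$, the Schur product theorem gives $(h(R_{ij}))_{ij}\preceq H$. We use first $Y\succeq xx^T$, and then~\eqref{eq:h} with $Y_{ij}\ge0$ and $Y_{ii}=x_i$:
\begin{align*}
\langle H,Y-xx^T\rangle&\ge\sum_{i,j}Y_{ij}\,h(R_{ij})-\sum_{i,j}x_ix_j\,h(R_{ij})\\
&\ge\sum_ix_i\Bigl(R_{ii}-\frac1p\Bigr)-\frac12\sum_{i,j}x_ix_jR_{ij}^2\\
&=\tr(A\Lambda)-\frac kp-\frac12\tr\bigl((A\Lambda)^2\bigr)=\Psi(x)-\frac kp.\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
The algorithm computes an optimal solution $(x,Y)$ of~\eqref{eq:sdp} and rounds $x$ to $\bar x$ by Theorem~\ref{thm:round}, with $F=C_2$.

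The pair $(\chi,\chi\chi^T)$ is feasible. By~\eqref{eq:crude} and~\eqref{eq:c123},
\[
C_3(x)+\langle H,Y-xx^T\rangle\le C_3(\chi)\le C_1(\chi)+O(\sqrt k).
\]
The inner product is nonnegative, so $C_3(x)=O(k)$ and~\eqref{eq:c123} applies to $x$. With Lemma~\ref{lem:cov} we obtain
\begin{align*}
C_2(\bar x)&\le C_2(x)+\Psi(x)+O(\log k)\\
&\le C_3(x)+\langle H,Y-xx^T\rangle+\frac kp+O(\sqrt k)\ \le\ C_1(\chi)+\frac kp+O(\sqrt k).
\end{align*}
By~\eqref{eq:c12}, the same bound holds for $C_1(\bar x)$. This says that $\bar x^TD\bar x\ge\OPT-\frac kp-O(\sqrt k)$. Since $\OPT\ge k^2-2k$, the theorem follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:split}]
Write $\tau=\tau(x)$ and $w=\sum_iz_iu_i$. Only indices with $z_i\ne0$ matter, and these have $q_i\in[0,3]$. For two vectors $u,u'$ let $S=\frac12(\norm u^2+\norm{u'}^2)$ and
\begin{equation}\label{eq:kappa}
\kappa(u,u')=S^p\,h\Bigl(\frac{u^Tu'}S\Bigr)=\frac1p\Bigl(\frac{\norm{u-u'}^2}2\Bigr)^p-\frac{S^p}p+S^{p-1}u^Tu',
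\end{equation}
with $\kappa(0,0)=0$. This kernel is positive semidefinite. Indeed, it vanishes if one argument is zero. Otherwise it equals $\sum_{m\ge2}c_m(u^Tu')^mS^{p-m}$, and for $\gamma>0$ the kernel
\[
S^{-\gamma}=\frac1{\Gamma(\gamma)}\int_0^\infty t^{\gamma-1}e^{-t\norm u^2/2}\,e^{-t\norm{u'}^2/2}\,dt
\]
is positive semidefinite. So we can write $\kappa(u,u')=\phi(u)^T\phi(u')$ for the finitely many vectors $u_i$ and $a_i$. Note that $z^THz=\norm{\sum_iz_i\phi(a_i)}^2$. We compare both $\nu(x)$ and $\norm w$ with
\[
\nu_0=\Bigl(-\frac1p\,z^TD_pz+\Bigl\lVert\sum_iz_i\phi(u_i)\Bigr\rVert^2\Bigr)^{1/2}.
\]

We begin with $\nu(x)$. Let $S=\frac{1+q_i}2$. Dropping the first term on the right of~\eqref{eq:kappa} in $\kappa(u_i,a_i)$ gives
\[
\norm{\phi(u_i)-\phi(a_i)}^2\le\Bigl(1-\frac1p\Bigr)\bigl(q_i^p+1-2S^p\bigr)+S^{p-1}(\sqrt{q_i}-1)^2=O\bigl((q_i-1)^2\bigr).
\]
For the last step, observe that $s^p+1-2(\frac{1+s}2)^p$ and its derivative vanish at $s=1$. Its second derivative is bounded on $[\frac12,3]$, and the function itself is bounded on $[0,\frac12]$. The triangle inequality now yields
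\[
|\nu(x)-\nu_0|\le\sum_i|z_i|\,\norm{\phi(u_i)-\phi(a_i)}=O(\tau).
\]

We turn to $\norm w$. With $S_{ij}=\frac{q_i+q_j}2$, equation~\eqref{eq:kappa} gives
\begin{equation}\label{eq:nu0}
\nu_0^2=\sum_{i,j}z_iz_j\,S_{ij}^{p-1}u_i^Tu_j-\frac1p\sum_{i,j}z_iz_j\,S_{ij}^p .
\end{equation}
For $\gamma\in[0,2]$ and $s,t\in[0,3]$, with the convention $0^0=1$, write
\[
\Bigl(\frac{s+t}2\Bigr)^\gamma=1+g_\gamma(s)+g_\gamma(t)+e_\gamma(s,t),\qquad g_\gamma(s)=\Bigl(\frac{s+1}2\Bigr)^\gamma-1 .
\]
Clearly $|g_\gamma(s)|=O(|s-1|)$. We also have $|e_\gamma(s,t)|=O(|s-1||t-1|)$. If $\max\{s,t\}\ge\frac12$, then $e_\gamma(s,t)$ is the integral of the mixed second derivative over the rectangle with corners $(1,1)$ and $(s,t)$, where this derivative is bounded. Otherwise $|s-1||t-1|\ge\frac14$, and $e_\gamma$ is bounded.

Since $\sum_iz_i=0$, only $e_p$ contributes to the second sum in~\eqref{eq:nu0}, which is therefore $O(\tau^2)$ in absolute value. The first sum equals $\norm w^2+2w^Tw'\pm O(\tau^2)$, where $w'=\sum_iz_i\,g_{p-1}(q_i)u_i$ has norm $O(\tau)$. Thus $\bigl|\nu_0^2-\norm{w+w'}^2\bigr|=O(\tau^2)$. As $|s-t|^2\le|s^2-t^2|$ for $s,t\ge0$, we conclude that $\bigl|\nu_0-\norm w\bigr|=O(\tau)$.
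\end{proof}

\begin{remark}\label{rem:prec}
Finite precision suffices. Scale the diameter to $1$, so that $\OPT\ge2$, and add an exponentially small $\gamma>0$ to the off-diagonal entries of $D_p$. Then $z^TD_pz\le-\gamma\norm z^2$ whenever $\sum_iz_i=0$. The new distances can therefore be replaced by rationals of polynomial length whose $p$-th powers are still of negative type. Now $x^*$ and the $q_i$ are rational, so the case distinctions and the set $P'$ are exact. The later steps tolerate exponentially small errors. In particular, \eqref{eq:sdp} only needs a nearly optimal feasible solution, and Lemma~\ref{lem:sign} only needs rational directions that nearly attain $\mu$. These errors are absorbed by the term $c\,k^{-3/2}$.
\end{remark}

\section{Exponents larger than two}

We finish by showing that the restriction to $p\le2$ cannot be lifted. Fix $p>2$ and $\delta>0$. We reduce from the $\NP$-hard problem of deciding whether a graph with $N$ vertices has a clique of size $r\le N$. Let $M=N^{\lceil6/\delta\rceil}$ and $k=rM$.

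Consider the family of sets consisting of all edges and, for each vertex $v$, of $N-\deg(v)$ copies of $\{v\}$. Each vertex lies in exactly $N$ of these sets. Create $M$ points for each vertex, and assign to every point its own row of a Hadamard matrix of polynomial order $T\ge NM$. A point of $v$ has one block of coordinates for each set of the family. The block is the row of the point if the set contains $v$, and zero otherwise.

For two distinct points, a block adds $T$ to the $p$-th power of their distance if it is nonzero in exactly one of them, and $2^{p-1}T$ if it is nonzero in both. Let $\zeta=2^{p-1}-2$, which is positive because $p>2$. After scaling by $T^{-1/p}$, the distance is
\[
d_0=(2N)^{1/p},\qquad d_1=(2N+\zeta)^{1/p}\qquad\text{or}\qquad d_2=(2N+\zeta N)^{1/p},
\]
according to whether the two vertices are distinct and nonadjacent, adjacent, or equal. A $k$-set $S$ with $m_v$ points of $v$ has value
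\[
f(S)=d_1k(k-1)+(d_2-d_1)\sum_vm_v(m_v-1)-(d_1-d_0)\sum_{\substack{(v,v'):\ v\ne v'\\ \text{nonadjacent}}}m_vm_{v'} .
\]
The first two terms add up to at most $B=d_1k(k-1)+(d_2-d_1)k(M-1)\le d_2k^2$. Taking all points of an $r$-clique gives the value $B$.

Suppose that there is no $r$-clique. The vertices with $m_v<\frac M{2N}$ account for fewer than $M/2$ points, so at least $r$ vertices have $m_v\ge\frac M{2N}$. Two of them are nonadjacent. Since $(d_1-d_0)/d_2=\Omega(1/N)$ for fixed $p$,
\[
f(S)\le B-(d_1-d_0)\frac{M^2}{2N^2}\le\bigl(1-\Omega(N^{-5})\bigr)B .
\]
As $k^{-\delta}\le N^{-6}$, a $(1-k^{-\delta})$-approximation separates the two cases for large $N$. We have shown the following.

\begin{theorem}\label{thm:large}
For all fixed $p>2$ and $\delta>0$, it is $\NP$-hard to approximate $\MSD_k$ in $\ell_p$ within the factor $1-k^{-\delta}$, even if all coordinates lie in $\{-1,0,1\}$.
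\end{theorem}

\end{document}
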